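# On the Exchange Rate between Width and Precision in Weight-Quantized Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Low-bit networks are often widened to recover the accuracy lost to weight quantization. We determine how much precision this buys for a one-hidden-layer MLP module with Gaussian inputs and random target weights. For ReLU, widening by a factor $k$ turns $b$ bits into $\frac32(1-3^{-k})\,b$ effective bits, up to an additive term independent of $b$. Integer weights attain this rate, and no codebook exceeds it. For smooth activations such as GELU and SiLU, the rate is unbounded in $k$ and depends on the number format. It is exactly $1+\frac12+\dots+\frac1k$ for a random codebook, and it is $\Theta(\sqrt k)$ for integer weights. The best possible codebook has rate $(1+o(1))\,k/\ln k$, which a scalar alphabet attains. The converse bounds allow arbitrary real scales, biases, and output weights, so they apply to every training method.

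## 1 Introduction

Weight quantization reduces the memory of Large Language Models (LLMs) at some cost in accuracy. A common repair is to make the quantized model wider (Mishra et al., 2018; Zhao et al., 2019; Franco et al., 2025). Zhang (2026) asked how expressive power degrades as bits are removed, and what the limiting precision of weight quantization is.

One approach to these questions is universal approximation, in which the quantized architecture may grow without bound (Ding et al., 2019; Güntürk and Li, 2021). Another is perturbation analysis, in which the architecture is frozen and every weight is rounded. Zhang (2026) pursues both. Practice lies between them: the model grows by a constant factor, and its weights are chosen afresh. We study three questions about this regime.

1. How many bits of precision does a $k$-fold widening buy?
2. Is there a limiting precision below which no constant widening recovers a given accuracy?
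3. Do the answers depend on the activation and on the number format?

We take a real-valued Multi-Layer Perceptron (MLP) module with $d$ inputs and $n$ hidden neurons. We approximate it by a module with $kn$ neurons whose hidden weights use $b$ bits each. If the best error is $2^{-\beta}$, we call $\beta$ the *effective precision*, and we call its slope in $b$ the *exchange rate*. Plain rounding has rate 1, and a perfect use of the stored bits would have rate $k$.

Subsection 2.2 gives the formal model. Each statement below holds with probability at least $1-1/d$, provided $n\le d^3$ and $d\ge C_kb$.

**Theorem 1 (ReLU Exchange Rate).** *Let the activation be ReLU and let $k\in\mathbb N^+$. The following hold, with implied constants depending only on $k$.*

*i) For every $b$-bit codebook, $\beta\le\frac32(1-3^{-k})\,b+\mathcal O(\log\log 4n)$.*

*ii) For the integer codebook and for a random codebook, $\beta\ge\frac32(1-3^{-k})\,b-\mathcal O(1)$.*

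Theorem 1 answers the first two questions for ReLU. Doubling the width multiplies the precision by $4/3$, and tripling multiplies it by $13/9$. No constant widening reaches $3/2$. The limiting precision is therefore two thirds of the target precision.

Write $H_k=1+\frac12+\dots+\frac1k$. Call an activation *smooth* if it is infinitely differentiable, is not a polynomial, and has derivatives of at most polynomial growth. Examples are GELU, SiLU, and tanh.

**Theorem 2 (Smooth Exchange Rates).** *Let the activation be smooth and let $k\in\mathbb N^+$. The following hold, with implied constants independent of $b$, $d$, and the codebook.*

*i) For a random codebook, $\beta=H_k\,b+\mathcal O(1)$.*

*ii) For the integer codebook,*
$$\max\Big\{H_k,\tfrac{\sqrt k+1}2\Big\}\,b-\mathcal O(1)\le\beta\le(\sqrt k+1)\,b+\mathcal O(1),$$
*and $\beta=H_k\,b+\mathcal O(1)$ when $k\le3$.*

*iii) For every codebook, $\beta\le\big(\sum_{i\le k}1/H_i\big)\,b+\mathcal O(1)$, and $\beta\le\frac32b+\mathcal O(1)$ when $k=2$. For every $\epsilon>0$, some scalar alphabet with at most $2^b$ values gives $\beta\ge(k/H_k-\epsilon)\,b-\mathcal O(1)$.*

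Theorem 2 answers the third question. Without widening, the three formats differ by $\mathcal O(1)$ bits. Under widening they separate, as Table 1 shows. Random codebooks are the classical way to attain the rate-distortion bound, yet integer weights make far better use of width.

**Table 1.** Exchange rates.

| Activation | Codebook | $k=2$ | General $k$ |
|---|---|---|---|
| ReLU | random, integer, or best possible | $4/3$ | $\frac32(1-3^{-k})$ |
| smooth | random | $3/2$ | $H_k$ |
| smooth | integer | $3/2$ | between $\frac12(\sqrt k+1)$ and $\sqrt k+1$ |
| smooth | best possible | $3/2$ | $(1+o(1))\,k/\ln k$ |

Section 2 sets up the model and reviews earlier work. Section 3 explains the ideas, Section 4 gives the formal steps, and Section 5 concludes. The appendices contain the full proofs.

## 2 Preliminaries

### 2.1 Notations

Logarithms are binary, $(u)_+=\max\{u,0\}$, and $H_0=0$. Vectors and tensors carry the Euclidean norm. Functions carry the $L^2$ norm for $x\sim\mathcal N(0,I_d)$. Positive constants $c,C$ may change from line to line and may depend on $k$. In statements about a smooth activation $\sigma$, they may also depend on $\sigma$, $n$, and $\epsilon$.

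**Forms.** A *form* of degree $K$ is a homogeneous polynomial $P(y)=\langle P,y^{\otimes K}\rangle$, identified with its symmetric tensor. Symmetrization is an orthogonal projection, so $\|PQ\|\le\|P\|\|Q\|$. For a unit vector $w$ and a finite set $Z$ of unit vectors, put
$$\delta_K(w,Z)=\operatorname{dist}\big(w^{\otimes K},\operatorname{span}\{t^{\otimes K}:t\in Z\}\big)=\max\{P(w):\|P\|\le1,\ P|_Z=0\},$$
where $P$ has degree $K$. We omit $w$ when it is clear, and write $r(Z)=\delta_1(Z)=\operatorname{dist}(w,\operatorname{span}Z)$. Multiplying forms gives
$$\delta_{K+K'}(Z\cup Z')\ge\delta_K(Z)\,\delta_{K'}(Z').\tag{1}$$
Since $\delta_{K'}(\emptyset)=1$, the quantity $\delta_K(Z)$ is nondecreasing in $K$.

**Hermite Expansion.** The degree-$K$ Hermite component of a function is a symmetric tensor, and the squared norms of these tensors sum to the squared norm of the function. For a unit vector $t$, the tensor of $h(t\cdot x)$ is $\hat h_K\,t^{\otimes K}$, where $\hat h_K$ is the normalized Hermite coefficient of $h$. For ReLU, $\hat\sigma_K^2=\Theta(K^{-5/2})$ at even $K\ge2$.

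### 2.2 Weight Quantization of the MLP Module

The target is
$$f(x)=\frac1{\sqrt n}\sum_{j=1}^na_j\,\sigma(w_j\cdot x),\qquad w_j=\frac{z_j}{\|z_j\|},$$
where the $z_j$ are uniform on $[-1,1]^d$, the $a_j$ are uniform signs, and all are independent. For $n\le d^3$ and large $d$, Hoeffding's inequality shows that, with probability at least $1-1/(2d)$,
$$\|w_j\|_\infty\le3/\sqrt d\quad\text{and}\quad|w_j\cdot w_l|\le(3n)^{-1/8}\quad\text{for all }j\text{ and all }l\ne j.\tag{2}$$

Let $q\ge3$ be an integer and $b=\log q$. A *$b$-bit codebook* $\mathcal C$ is a set of at most $q^d$ lines through the origin, chosen independently of the target. We represent each line by a unit vector. Three cases are of particular interest.

- A *scalar alphabet* $\mathcal A\subset\mathbb R$ with at most $q$ values gives the lines spanned by vectors in $\mathcal A^d$.
- The *integer codebook* uses $\mathcal A=\{0,\pm1,\dots,\pm M\}$, where $M=\lfloor(q-1)/2\rfloor$.
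- A *random codebook* consists of $q^d$ independent uniform directions.

A $k$-fold widened quantized module is
$$g(x)=\ell(x)+\sum_{i=1}^{kn}\lambda_i\,\sigma(s_i\,t_i\cdot x+\tau_i),\qquad t_i\in\mathcal C,$$
where $\ell$ is affine and $\lambda_i,s_i,\tau_i$ are arbitrary reals. Its effective precision is
$$\beta=-\tfrac12\log\ \mathbb E_a\inf_g\|f-g\|^2 .$$
Our converse bounds hold for each sign vector $a$ separately.

For constructions it is enough to treat one neuron. If each $\sigma(w_j\cdot x)$ is approximated within $\varepsilon$ by $k$ quantized neurons, then $\beta\ge\log(1/\varepsilon)$, because the cross terms vanish on averaging over $a$.

### 2.3 Related Works

The integer alphabet is that of Zhang (2026). We add real scales, as practical quantizers do, and count bits as $\log q$. No theorem of that paper is used below.

Much of the existing theory trades precision for depth or for total size. Ding et al. (2019) and Güntürk and Li (2021) approximate function classes with few weight values. Ou et al. (2024) show that $k$ times the depth, with a constant factor in width, replaces $k$ times the precision. Soltanalian (2026) studies depth in low-bit residual systems. Chakrabarti et al. (2026) prove precision thresholds for one-layer Transformers on discrete tasks.

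The closest work is that of Saab et al. (2026). They use volume arguments to bound the effective bit-width of a linear layer with group scales or low-rank corrections. Their layer keeps its shape and has no activation. The preprint arXiv:2612.21447 gives width laws for rounded products in bilinear algorithms, where a fixed number of copies changes the error by a constant factor. In our setting, a fixed widening changes the exponent.

Several tools are borrowed. The duality between ridge functions and vanishing forms is classical (Lin and Pinkus, 1993). Error feedback comes from sigma-delta quantization (Daubechies and DeVore, 2003). Finite differences of smooth neurons appear in Mhaskar (1996), and interpolation along a polynomial curve appears in coded computing (Yu et al., 2019). The entropy chain in Lemma 4(d), and the layering of our best alphabet, follow priority encoding and multilevel diversity coding (Albanese et al., 1996; Yeung and Zhang, 1999).

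## 3 Proof Sketches

Every quantized neuron is activated before the neurons are summed, so the digits of a weight cannot simply be added. A second neuron can still cancel the rounding error of the first, by carrying a magnified copy of that error with a small output weight. Greater magnification resolves more digits but increases the nonlinear error. For ReLU, a neuron at distance $\varphi$ has nonlinear error of order $\varphi^{3/2}$. Balancing these two effects gives a cubic recursion, and hence the term $3^{-k}$.

For a smooth activation, the nonlinear errors can cancel too. We pass a polynomial curve with bounded coefficients through $k$ quantized rows and near $w$, and interpolate along it. The three rates in Theorem 2 reflect how many such curves each codebook contains.

For the converses, we construct a form that vanishes on all quantized directions and is large at $w$. Such a form certifies an error whatever the output weights are. If none exists, the directions must satisfy many accurate linear relations. Volume and entropy estimates show that a $b$-bit codebook cannot supply those relations.

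## 4 Main Results

### 4.1 Reduction to One Neuron

**Lemma 3.** *Assume (2). Let $Z$ be the set of directions used by $g$, and put $\varepsilon(w)^2=\sum_{K\ge0}\hat\sigma_{K+8}^2\,\delta_K(w,Z)^2$.*

*(a) We have $\|f-g\|^2\ge\frac2{3n}\sum_j\varepsilon(w_j)^2$.*

*(b) For at least $n/(4k)$ indices $j$, there is a partition $Z=N\cup S_1\cup\dots\cup S_G$ with $|N|\le k$, $G\le C\log4n$, and $\delta_8(w_j,S_i)\ge1/2$ for all $i$.*

Lemma 3 limits the benefit of sharing neurons. For a constant fraction of the target neurons, all but $k$ directions can be removed by a few forms of bounded norm. The proof is in Appendix A.

**Lemma 4.** *Let $w$ be one target row and $d\ge Cb$. With probability at least $1-C4^{-d}$, the following hold for all $s\le k$ and all sequences of distinct $t_1,\dots,t_s\in\mathcal C$. Write $Z=\{t_1,\dots,t_s\}$.*

*(a) For any fixed codebook, if $\varphi_i=r(\{t_i\})$ is nondecreasing in $i$, then $\varphi_1\ge c/q$ and*
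$$r(Z)\ge c\Big(q\prod_{i=2}^sq\varphi_i\Big)^{-1}.$$

*(b) For the integer codebook, $r(Z)\ge c\prod_{i=1}^s(1+q\eta_i)^{-1}$, where $\eta_i=\operatorname{dist}(t_i,\operatorname{span}\{t_{i+1},\dots,t_s\})$.*

*(c) For a random codebook, the parallelepiped spanned by $w,t_1,\dots,t_s$ has volume at least $cq^{-s}$.*

*(d) For any fixed codebook, some nonempty $S\subseteq Z$ has $r(S)\ge cq^{-|S|/H_s}$.*

Lemma 4 contains everything that the converses use about the codebook. The proof is in Appendix B. By a union bound, we may assume its conclusions for all $n$ rows.

### 4.2 The ReLU Activation

**Theorem 5.** *Let $\sigma$ be ReLU and $e=\frac32(1-3^{-k})$. Assume (2).*

*(a) For the integer codebook, and with probability at least $1-2^{-d}$ for a random codebook, each $\sigma(w_j\cdot x)$ is within $Cq^{-e}$ of a convex combination of $k$ quantized neurons.*

*(b) If $j$ is an index from Lemma 3(b) and $w_j$ satisfies Lemma 4(a), then $\varepsilon(w_j)\ge c(\log4n)^{-9/4}q^{-e}$.*

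Theorem 5 shows that $k$ roundings with error feedback already achieve the optimal exponent. The proof is in Appendix C.

**Remarks.** Part (a) gives Theorem 1(ii). Part (b) and Lemma 3 give $\|f-g\|\ge c(\log4n)^{-9/4}q^{-e}$, which is Theorem 1(i). $\square$

### 4.3 Constructions for Smooth Activations

**Theorem 6.** *Let $\sigma$ be smooth and assume (2). Each $\sigma(w_j\cdot x)$ can be approximated by $k$ quantized neurons with error at most*

*(a) $Cq^{-H_k}$, for the integer codebook and, with probability at least $1-2^{-d}$, for a random codebook;*

*(b) $Cq^{-(\sqrt k+1)/2}$, for the integer codebook;*

*(c) $Cq^{-k/H_k+\epsilon}$, for a suitable scalar alphabet independent of the target weights.*

Part (a) uses only the ability to round. Parts (b) and (c) also use the fact that an integer polynomial takes integer values at all integer nodes. The proof is in Appendix D.

### 4.4 Converses for Smooth Activations

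The next lemma converts a good approximation into a triangular system of linear relations.

**Lemma 7.** *Let $|Z|=s\ge1$ and $\delta=\delta_s(Z)$. Let $\varepsilon_0\ge\dots\ge\varepsilon_{s-1}>0$ satisfy $\delta_i(A)\ge\varepsilon_i$ for all $A\subset Z$ with $|A|=i$. If $\delta\le\varepsilon_{s-1}/2$, then $Z$ has an ordering $t_1,\dots,t_s$ with*
$$\operatorname{dist}(t_i,\operatorname{span}\{w,t_{i+1},\dots,t_s\})\le2s\delta/\varepsilon_{i-1}\quad(1\le i\le s),\tag{3}$$
$$\operatorname{dist}(t_i,\operatorname{span}\{t_{i+1},\dots,t_s\})\le4s\delta/\varepsilon_i\quad(1\le i<s).\tag{4}$$

**Theorem 8.** *Under the conclusions of Lemma 4, every $Z\subseteq\mathcal C$ with $1\le|Z|=s\le k$ has $\delta_s(Z)\ge cq^{-e_s}$, where one may take*

*(a) $e_s=H_s$ for a random codebook;*

*(b) $e_s=\sqrt s+1$ for the integer codebook, and $e_s=H_s$ if $s\le3$;*

*(c) $e_s=\sum_{i\le s}1/H_i$ for any codebook, and $e_s=H_s$ if $s\le2$.*

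Both results are proved in Appendix E.

**Remarks.** Take one index $j$ from Lemma 3(b). Since $\sigma$ is not a polynomial, there is $K\ge k+8G$, depending only on $k,n,\sigma$, with $\hat\sigma_{K+8}\ne0$. Lemma 3(a) and (1) give
$$\|f-g\|\ge c\,\delta_K(w_j,Z)\ge c\,2^{-G}\delta_k(w_j,N).$$
Theorem 8, applied to $N$, now gives all upper bounds on $\beta$ in Theorem 2. Theorem 6 gives all lower bounds. Finally, both $k/H_k$ and $\sum_{i\le k}1/H_i$ equal $(1+o(1))k/\ln k$. $\square$

## 5 Conclusions and Prospects

We obtained three conclusions for the MLP module. (1) With ReLU, the optimal exchange rate is $\frac32(1-3^{-k})$, and integer weights attain it. (2) With smooth activations, the rate grows like $\ln k$, $\sqrt k$, or $k/\ln k$, depending on the format. (3) Every rate is below $k$ for $k\ge2$, so at high resolution a fixed memory budget is better spent on precision than on width.

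These results determine slopes in $b$. Their additive constants are not optimized, so they do not rank binary against ternary weights, and we have run no experiments. The alphabet in Theorem 6(c) saves storage but needs accurate arithmetic. The leading constant for integer weights with smooth activations remains open, as do converses for gated units, attention, and stacked modules.

## Appendix A. Full Proof of Lemma 3

By (2) and Gershgorin's theorem, the Gram matrix of the tensors $w_j^{\otimes8}$ has spectrum in $[2/3,4/3]$.

**(a)** Let $D_1,\dots,D_n$ be the dual basis of these tensors within their span. Its Gram matrix has operator norm at most $3/2$. Let $T$ be the Hermite tensor of $f-g$ of degree $K+8$, and let $T_j$ be its contraction with $D_j$ in the first eight slots. Then $\sum_j\|T_j\|^2\le\frac32\|T\|^2$.

By duality, $T_j$ equals $n^{-1/2}a_j\hat\sigma_{K+8}w_j^{\otimes K}$ plus a combination of the tensors $t^{\otimes K}$, $t\in Z$. Hence $\|T_j\|^2\ge n^{-1}\hat\sigma_{K+8}^2\delta_K(w_j,Z)^2$. Summing over $j$ and $K$ proves (a).

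**(b)** Assume $Z\ne\emptyset$. Split $Z$ recursively into halves, which gives a binary tree of subsets with at most $2+\log(kn)$ levels. Say that a node $S$ *captures* $j$ if the projection of $w_j^{\otimes8}$ onto $\operatorname{span}\{t^{\otimes8}:t\in S\}$ has squared norm greater than $2/3$. These squared norms sum over $j$ to at most $\frac43|S|$. Thus $S$ captures fewer than $2|S|$ indices.

In particular, each leaf captures at most one index. At most $kn/(k+1)$ indices are therefore captured by more than $k$ leaves, and at least $n/(2k)$ are captured by at most $k$ leaves.

Let $X_j$ be the number of nodes that capture $j$. Summing level by level gives $\sum_jX_j\le2kn(2+\log(kn))$. By Markov's inequality, all but $n/(4k)$ indices have $X_j\le C\log4n$.

For an index with both properties, let $N$ consist of its capturing leaves, and let the $S_i$ be its maximal noncapturing nodes. These sets partition $Z$. Moreover, $G\le2X_j+1$ and $\delta_8(w_j,S_i)^2\ge1/3$. $\square$

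## Appendix B. Full Proof of Lemma 4

Let $U$ be a subspace of dimension at most $k$, and let $0<u\le v$. The set
$$\{y:\|y\|\le v\sqrt d,\ \operatorname{dist}(y,U)\le u\sqrt d\}$$
lies in an ellipsoid with $k$ semi-axes $v\sqrt{2d}$ and $d-k$ semi-axes $u\sqrt{2d}$. Its volume is therefore at most
$$C_0^d\,v^ku^{d-k},\tag{5}$$
with $C_0\ge1$ absolute. If $u\ge1$, then (5) also bounds its number of integer points after increasing $C_0$. To see this, place a unit cube at each point.

A target row is the direction of a random vector with density at most 1 and norm at most $\sqrt d$. The same is true of a uniform direction. In both cases,
$$\Pr[\operatorname{dist}(w,U)\le u]\le C_0^d\,u^{d-k}.\tag{6}$$
A union bound gives the following statement, with $c_0>0$ absolute.

($*$) *Fix at most $V^d$ subspaces of dimension at most $k$, where $1\le V\le2^{d/k}$. With probability at least $1-8^{-d}$, all are at distance at least $c_0/V$ from $w$.*

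Every $V$ below is at most $(Cq)^k$, which is allowed since $d\ge Cb$. Let $\Psi$ be the set of numbers $2^i/q$ in $[1/q,2)$. There are at most $2^d$ sequences in $\Psi$ of length at most $k$.

**(a)** The bound on $\varphi_1$ is ($*$) with $V=q$. Measure the distance between lines by the sine of their angle, which is a metric. By (6) and Markov's inequality, with probability at least $1-4^{-d}$ there are at most $(Cq\psi)^d$ codewords within $3\psi$ of $w$, for every $\psi\in\Psi$.

Fix $\psi_2,\dots,\psi_s\in\Psi$. Consider the sequences of codewords such that, for each $i\ge2$,

- $t_i$ is within $2\psi_i$ of $t_1$, and
- at most $(Cq\psi_i)^d$ codewords are within $2\psi_i$ of $t_1$.

This family does not depend on $w$ and has at most $(q\prod_{i\ge2}Cq\psi_i)^d$ members. Apply ($*$) to their spans, for every choice of the $\psi_i$.

Given the sequence in the lemma, choose the least $\psi_i\in\Psi$ with $\psi_i\ge\varphi_i$. The triangle inequality puts the sequence in the corresponding family. Since $\varphi_i\ge c/q$, we have $\psi_i\le C\varphi_i$, and (a) follows.

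**(b)** An admissible integer vector has norm at most $q\sqrt d$. By (5), at most $(Cq\psi)^d$ codewords are within $\psi\in\Psi$ of a given $U$. Choosing $t_s,t_{s-1},\dots,t_1$ in turn, we find at most $(\prod_iCq\psi_i)^d$ sequences with $\eta_i\le\psi_i$ for all $i$. Apply ($*$) for every choice of the $\psi_i$. The least $\psi_i\ge\eta_i$ satisfies $q\psi_i\le1+2q\eta_i$, which proves (b).

**(c)** Condition on $w$. The volume is the product of $s$ successive Gram-Schmidt distances. Put $p=d-k-1$. By (6), each distance $\eta$ has $\mathbb E\,\eta^{-p}\le C^d$, conditionally on the earlier vectors. Markov's inequality and a union bound show that some sequence has volume below $(c/q)^s$ with probability at most
$$q^{ds}C^{ds}(c/q)^{sp}=\big(C^dc^{\,p}q^{k+1}\big)^s\le4^{-d},$$
for small $c$.

**(d)** Put $B=\lceil C_1q^{1/H_s}\rceil$, with $C_1$ to be chosen. Let $\Omega$ be the event that some $t_1,\dots,t_s\in\mathcal C$ satisfy $r(S)\le B^{-|S|}$ for every nonempty subset $S$. It suffices to prove $\Pr[\Omega]<4^{-d}$.

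Suppose otherwise. Condition on $\Omega$, and choose the first such sequence in a fixed order. Write $w=z/\|z\|$. The conditional density of $z$ on $[-1,1]^d$ is at most $2^d$.

Let $X_j=\lfloor B^jz\rfloor$, coordinatewise, and let $\operatorname{Ent}$ denote Shannon entropy. Then $X_j$ determines $X_{j-1}$, and
$$|\operatorname{Ent}(X_j)-jd\log B|\le d.$$
Let $t_S$ be the subsequence on a set $S$ of $j$ indices. The integer point $X_j$ has norm at most $2B^j\sqrt d$ and is within $2\sqrt d$ of $\operatorname{span}t_S$. Since $d\ge Cb$, we may assume $B^{k^2}\le2^d$. Then (5) gives $\operatorname{Ent}(X_j\mid t_S)\le C_2d$, with $C_2$ absolute. Consequently,
$$\operatorname{Ent}(t_S\mid X_{j-1})-\operatorname{Ent}(t_S\mid X_j)=I(t_S;X_j\mid X_{j-1})\ge d(\log B-C_2-2).$$

Let $h_j(i)$ be the average of $\operatorname{Ent}(t_S\mid X_i)/j$ over $|S|=j$. Han's inequality (Han, 1978) says that this average is nonincreasing in $j$. With $h_{s+1}=0$, we obtain
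$$h_j(j-1)\ge h_{j+1}(j)+\frac dj(\log B-C_2-2),\qquad1\le j\le s.$$
Each codeword has entropy at most $db$, so $h_1(0)\le db$. Summing over $j$ gives $b\ge H_s(\log B-C_2-2)$. This is false if $C_1>2^{C_2+2}$. $\square$

## Appendix C. Full Proof of Theorem 5

In all constructions we may assume that $q$ exceeds a constant, since otherwise the zero network suffices.

**Rounding.** For both codebooks there are a norm $\|\cdot\|_*\ge\|\cdot\|$ with $\|w_j\|_*\le3$, and a map $R$ into multiples of codewords, such that
$$\|R(v)-v\|_*\le C/q\quad\text{whenever }\|v\|_*\le4.\tag{7}$$
For the integer codebook, take $\|v\|_*=\sqrt d\,\|v\|_\infty$ and round to multiples of $\Delta=4/(M\sqrt d)$.

For a random codebook, take the Euclidean norm. The sphere is covered by at most $(q/2)^d$ caps of radius $6/q$, so each cap has measure at least $(2/q)^d$. All of them contain a codeword, except with probability at most $(q/2)^d\exp(-2^d)\le2^{-d}$. This gives (7).

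**(a)** For a unit vector $w$ and $\|v\|\le1/2$,
$$\big\|\sigma((w+v)\cdot x)-\sigma(w\cdot x)-\mathbf 1_{\{w\cdot x>0\}}\,v\cdot x\big\|\le C\|v\|^{3/2}.\tag{8}$$
Indeed, the remainder is at most $|v\cdot x|$ in absolute value, and it vanishes unless $|w\cdot x|\le|v\cdot x|$. We have $|v\cdot x|\le\|v\|(|w\cdot x|+|\zeta|)$ for a standard normal $\zeta$ independent of $w\cdot x$. On that event, both $|w\cdot x|$ and $|v\cdot x|$ are therefore at most $2\|v\||\zeta|$. Conditioning on $\zeta$ proves (8).

Put $u_0=0$, and for $i=1,\dots,k$ define
$$\lambda_i=q^{-(3^{i-k}-3^{1-k})/2},\qquad t_i=R(w-u_{i-1}/\lambda_i),\qquad u_i=u_{i-1}+\lambda_i(t_i-w).$$
Then $u_i$ is $\lambda_i$ times a rounding error, so $\|u_i\|_*\le C\lambda_i/q$. For $i\ge2$ we have $\lambda_{i-1}/\lambda_i=q^{3^{i-1-k}}\le q^{1/3}$. Hence each argument of $R$ is admissible, and
$$\|t_i-w\|\le Cq^{-1+3^{i-1-k}}.$$
Substitution gives $\lambda_i\|t_i-w\|^{3/2}\le Cq^{-e}$ and $\|u_k\|\le Cq^{-e}$. Since $u_k=\sum_i\lambda_i(t_i-w)$ and $\lambda_1=1$, inequality (8) yields
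$$\Big\|\frac{\sum_i\lambda_i\sigma(t_i\cdot x)}{\sum_i\lambda_i}-\sigma(w\cdot x)\Big\|\le\|u_k\|+C\sum_i\lambda_i\|t_i-w\|^{3/2}\le Cq^{-e}.$$

**(b)** We first prove a product estimate. Let $Q_l$ be forms of degrees between 1 and 8, with $Q_l(w)=1$ and total degree $p\le K$. We claim that
$$\Big\|(w\cdot y)^{K-p}\prod_lQ_l\Big\|\le\prod_l\Big(1+16\sqrt{p/K}\,\|Q_l\|\Big).\tag{9}$$
Write a form of degree $D$ as $Q=\sum_a(w\cdot y)^{D-a}Q^{(a)}$, where $Q^{(a)}$ is a form of degree $a$ on $w^\perp$. Then $\|Q\|^2=\sum_a\|Q^{(a)}\|^2/\binom Da$.

Put $\nu(Q)=\sum_a(p/K)^{a/2}\|Q^{(a)}\|$. This quantity is submultiplicative, and $\nu(w\cdot y)=1$. By Cauchy-Schwarz, $\nu(Q_l)\le1+16\sqrt{p/K}\|Q_l\|$. The product $P$ in (9) has only terms with $a\le p$, and $\binom Ka\ge(K/p)^a$ for these $a$. Hence $\|P\|\le\nu(P)$, which proves (9).

Now let $w=w_j$. Order $N=\{t_1,\dots,t_s\}$ so that $\varphi_i=r(\{t_i\})$ is nondecreasing. Put $\varphi_{s+1}=1$ and $r_i=r(\{t_1,\dots,t_i\})$. Fix $1\le i\le s$ and write $\varphi=\varphi_{i+1}\ge r_i$. Choose the following forms, all equal to 1 at $w$:

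- a linear form of norm $1/r_i$ that vanishes on $t_1,\dots,t_i$;
- for each $l>i$, a linear form of norm at most $1/\varphi$ that vanishes on $t_l$;
- for each $S_l$, a form of degree 8 and norm at most 2 that vanishes on $S_l$.

Their product vanishes on $Z$ and has degree $p\le C\log4n$. For $K\ge p^3/\varphi^2$, the right side of (9) is at most $C\varphi/r_i$. Thus $\delta_K(Z)\ge cr_i/\varphi$ for all these $K$. Summing the Hermite tail gives
$$\varepsilon(w)\ge c\,\frac{r_i}\varphi\Big(\frac{\varphi^2}{p^3}\Big)^{3/4}\ge c(\log4n)^{-9/4}\,r_i\sqrt{\varphi_{i+1}}.\tag{10}$$
If $s=0$, the same argument applies with $i=0$ and $r_0=\varphi=1$, and it proves the claim. So assume $s\ge1$.

Put $V_i=q\prod_{l=2}^iq\varphi_l$ and $\kappa=C(\log4n)^{9/4}\varepsilon(w)$. Lemma 4(a) and (10) give $\varphi_{i+1}\le(\kappa V_i)^2$. The numbers $y_i=\sqrt q\,\kappa V_i$ therefore satisfy
$$y_{i+1}=y_i\,q\varphi_{i+1}\le y_i^3\quad(i<s),\qquad y_s\ge\sqrt q.$$
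Hence $(q^{3/2}\kappa)^{3^{s-1}}\ge\sqrt q$. This means $\kappa\ge q^{-\frac32(1-3^{-s})}\ge q^{-e}$. $\square$

## Appendix D. Full Proof of Theorem 6

Let $\gamma:\mathbb R\to\mathbb R^d$ be a polynomial of degree at most $k$ whose coefficients have norm at most $\Lambda$, where $\Lambda\ge1$. Take distinct nodes $\alpha_1,\dots,\alpha_k\in[-1,1]$ and a point $\alpha_*\in[-1,1]$. With the Lagrange weights $\lambda_i$ for evaluation at $\alpha_*$,
$$\Big\|\sigma(w\cdot x)-\sum_i\lambda_i\sigma(\gamma(\alpha_i)\cdot x)\Big\|\le C\Lambda^C\Big(\|\gamma(\alpha_*)-w\|+\prod_i|\alpha_*-\alpha_i|\Big).\tag{11}$$
To see this, apply the Lagrange remainder formula to $\alpha\mapsto\sigma(\gamma(\alpha)\cdot x)$. Then use the mean value theorem to replace $\gamma(\alpha_*)$ by $w$. The derivatives involved are bounded by a fixed polynomial in $|w\cdot x|$ and the numbers $|u\cdot x|$, where $u$ ranges over the coefficients of $\gamma$. Gaussian moments give (11).

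It remains to find curves for which every $\gamma(\alpha_i)$ is a multiple of a codeword.

**(a)** Take $\alpha_*=0$ and $\alpha_i=q^{-1/i}$. For large $q$, we have $\alpha_l\le\alpha_i/2$ whenever $l<i$. Starting from $\gamma_0\equiv w$, put $t_i=R(\gamma_{i-1}(\alpha_i))$ and
$$\gamma_i(\alpha)=\gamma_{i-1}(\alpha)+\big(t_i-\gamma_{i-1}(\alpha_i)\big)\frac\alpha{\alpha_i}\prod_{l<i}\frac{\alpha-\alpha_l}{\alpha_i-\alpha_l}.$$
By (7), the added coefficients have $\|\cdot\|_*$-norm at most $C/(q\alpha_i^i)=C$. By induction, all coefficients stay bounded and $\|\gamma_{i-1}(\alpha_i)\|_*\le3+C\alpha_i\le4$. The curve $\gamma_k$ satisfies $\gamma_k(0)=w$ and $\gamma_k(\alpha_i)=t_i$. Thus (11) gives error $C\prod_i\alpha_i=Cq^{-H_k}$.

**(b)** Put $D=\lfloor\sqrt k\rfloor$, $B=\lceil\sqrt q\rceil$, and $\varphi=q^{-1/(2D)}$. For each coordinate $w_\ell$, expand
$$w_\ell/\Delta=m_0+\sum_{i=1}^Dm_iB^{-i}+\mathcal O(B^{-D}),$$
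with integers $|m_0|\le3M/4+1$ and $0\le m_i<B$. Let that coordinate of $\gamma$ be $\Delta\sum_{i=0}^Dm_i(\alpha/\varphi)^i$. Since $B\varphi^{-D}\le2q$, the coefficients of $\gamma$ have norm at most $C$.

At the nodes $0,\varphi,\dots,(k-1)\varphi$, each coordinate is $\Delta$ times an integer of absolute value at most $3M/4+C\sqrt q\le M$. With $\alpha_*=\varphi/B$, inequality (11) gives error
$$C\big(q^{-1-D/2}+q^{-1/2-k/(2D)}\big)\le Cq^{-(\sqrt k+1)/2}.$$

**(c)** We use the theorem of Sprindžuk (1969): for almost every real $\xi$, every $D\in\mathbb N$, and every $\theta>0$, there is $c>0$ such that
$$|p(\xi)|\ge c\,h(p)^{-D-\theta}$$
for all nonzero integer polynomials $p$ of degree at most $D$. Here $h(p)$ is the largest absolute value of a coefficient. Fix such a $\xi\in(0,1)$ and a small $\theta$. Multiplicative constants below may depend on both.

Let $B$ be large and $T_i=B^{1/i}$ for $1\le i\le k$. Among real polynomials of degree below $i$, let $\mathcal K_i$ consist of those whose nonconstant coefficients are at most $T_i$ in absolute value and which satisfy $|p(\xi)|\le T_i^{1-i}$. This symmetric convex body has volume $2^i$.

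If a nonzero integer polynomial lies in $\mu\mathcal K_i$ with $\mu\le1$, then its height is at most $CT_i$. Sprindžuk's bound gives $\mu\ge cT_i^{-\theta}$. By Minkowski's second theorem, the successive minima of $\mathcal K_i$ have product at most 1, so the last is at most $CB^\theta$. Every real polynomial of degree below $i$ therefore differs from an integer one by an element of $CB^\theta\mathcal K_i$.

Apply this to the constant polynomial $yT_i$. We obtain an integer polynomial $p$ of degree below $i$ with
$$h(p)\le(|y|+CB^\theta)T_i,\qquad|y-p(\xi)/T_i|\le CB^{\theta-1}.\tag{12}$$

For a coordinate $w_\ell$, start with $y_1=\sqrt d\,w_\ell$. Choose $p_i$ by (12) for $y=y_i$, and put $y_{i+1}=B(y_i-p_i(\xi)/T_i)$. Then $|y_i|\le CB^\theta$ for all $i$. Define
$$\gamma_\ell(\alpha)=\frac1{\sqrt d}\sum_{i=1}^kB^{1-i}\,T_i^{-1}\,p_i(B\alpha).$$
Since $\deg p_i<i$, the coefficients of $\gamma$ have norm at most $CB^\theta$. At $\alpha_*=\xi/B$ the sum telescopes, and $\|\gamma(\alpha_*)-w\|\le CB^{\theta-k}$. At the nodes $1/B,\dots,k/B$, all coordinates of $\sqrt d\,\gamma$ lie in
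$$\mathcal A=\Big\{\sum_{i=1}^km_i\,B^{1-i-1/i}\ :\ m_i\in\mathbb Z,\ |m_i|\le CB^{\theta+1/i}\Big\}.$$
This alphabet has at most $CB^{H_k+k\theta}$ values. Choose $B$ so that this bound equals $q$. By (11), the error is at most $CB^{-k+C'\theta}$, where $C'$ does not depend on $\theta$. Taking $\theta$ small proves (c). $\square$

## Appendix E. Full Proofs of Lemma 7 and Theorem 8

**Lemma 7.** Choose coefficients with $\|w^{\otimes s}-\sum_{t\in Z}\lambda_t\,t^{\otimes s}\|=\delta$. Suppose that $t_1,\dots,t_{i-1}$ have been selected. By the hypothesis and monotonicity in the degree, some form $Q$ of degree $s-1$ vanishes on them and has $Q(w)=1$ and $\|Q\|\le1/\varepsilon_{i-1}$.

Contracting with $Q$ shows that $v_i=\sum_t\lambda_tQ(t)\,t$ satisfies
$$\|w-v_i\|\le\delta/\varepsilon_{i-1}\le1/2.$$
Only unselected directions occur in $v_i$. Since $\|v_i\|\ge1/2$, one of them has a coefficient of absolute value at least $1/(2s)$. Select it as $t_i$.

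Dividing $w-v_i$ by this coefficient gives (3). Since $v_{i+1}$ does not involve $t_i$, dividing $v_i-v_{i+1}$ by the same coefficient gives (4). $\square$

**Theorem 8.** We use induction on $s$, with $e_0=0$. In each case $e_s$ is nondecreasing, and the induction hypothesis allows $\varepsilon_i=cq^{-e_i}$ for $i<s$. Put $\delta=\delta_s(Z)$. In (a) and (b) we may assume $\delta\le\min\{\varepsilon_{s-1}/2,\,q^{-e_s}\}$, since otherwise the claim already holds.

**(a)** Multiply the distances in (3) and apply Lemma 4(c). This gives
$$cq^{-s}\le C\delta^s\,q^{H_0+\dots+H_{s-1}}.$$
The identity $H_0+\dots+H_{s-1}=sH_s-s$ yields $\delta\ge cq^{-H_s}$.

**(b)** By (4), $q\eta_i\le Cq^{1-e_s+e_i}$ for $i<s$, while $\eta_s=1$. Lemma 4(b) gives
$$\delta\ge r(Z)\ge c\,q^{-1-\sum_{i=1}^{s-1}(1-e_s+e_i)_+}.$$
The induction therefore closes whenever
$$e_s\ge1+\sum_{i=1}^{s-1}(1-e_s+e_i)_+.\tag{13}$$
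The values $1,\frac32,\frac{11}6$ satisfy (13) with equality for $s\le3$. For $e_s=\sqrt s+1$, we have $e_s-e_i\ge(s-i)/(2\sqrt s)$. The sum in (13) is then at most $\int_0^{2\sqrt s}\big(1-u/(2\sqrt s)\big)\,du=\sqrt s$, as required.

**(c)** Take $S$ from Lemma 4(d), and put $j=|S|$. By (1) and the induction hypothesis,
$$\delta\ge r(S)\,\delta_{s-j}(Z\setminus S)\ge c\,q^{-j/H_s-e_{s-j}}\ge c\,q^{-e_s},$$
because $1/H_s\le1/H_i$ for $i\le s$.

Finally, let $s=2$. By (1), both $\delta\ge r(Z)$ and $\delta\ge\varphi_1\varphi_2$ hold. Lemma 4(a) then gives $\delta^2\ge r(Z)\varphi_1\varphi_2\ge cq^{-3}$. $\square$

## References

- A. Albanese, J. Blömer, J. Edmonds, M. Luby, and M. Sudan. Priority encoding transmission. *IEEE Transactions on Information Theory*, 42, 1996.
- S. Chakrabarti, T. Pitassi, and J. Alman. Complexity-theoretic tradeoffs between precision and expressivity in transformers. arXiv:2602.02707, 2026.
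- I. Daubechies and R. DeVore. Approximating a bandlimited function using very coarsely quantized data. *Annals of Mathematics*, 158, 2003.
- Y. Ding, J. Liu, J. Xiong, and Y. Shi. On the universal approximability and complexity bounds of quantized ReLU neural networks. *ICLR*, 2019.
- G. Franco et al. Improving quantization with post-training model expansion. arXiv:2503.17513, 2025.
- C. S. Güntürk and W. Li. Approximation of functions with one-bit neural networks. arXiv:2112.09181, 2021.
- T. S. Han. Nonnegative entropy measures of multivariate symmetric correlations. *Information and Control*, 36, 1978.
- V. Ya. Lin and A. Pinkus. Fundamentality of ridge functions. *Journal of Approximation Theory*, 75, 1993.
- H. N. Mhaskar. Neural networks for optimal approximation of smooth and analytic functions. *Neural Computation*, 8, 1996.
- A. Mishra, E. Nurvitadhi, J. Cook, and D. Marr. WRPN: Wide reduced-precision networks. *ICLR*, 2018.
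- W. Ou, P. Schenkel, and H. Bölcskei. Three quantization regimes for ReLU networks. arXiv:2405.01952, 2024.
- *Precision complexity of algebraic computation: From border rank to quantization and dropout.* arXiv:2612.21447, 2026.
- R. Saab, H. Zhang, and S. Zhang. Lower bounds on layerwise calibration error in post-training neural-network weight quantization. arXiv:2612.31837, 2026.
- M. Soltanalian. When can depth replace precision? A resource theory of quantized neural computation. arXiv:2607.23390, 2026.
- V. G. Sprindžuk. *Mahler's Problem in Metric Number Theory*. American Mathematical Society, 1969.
- R. W. Yeung and Z. Zhang. On symmetrical multilevel diversity coding. *IEEE Transactions on Information Theory*, 45, 1999.
- Q. Yu et al. Lagrange coded computing: Optimal design for resiliency, security, and privacy. *AISTATS*, 2019.
- S.-Q. Zhang. On the expressive power of weight quantization in large language models. arXiv:2606.22249, 2026.
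- R. Zhao, Y. Hu, J. Dotzel, C. De Sa, and Z. Zhang. Improving neural network quantization without retraining using outlier channel splitting. *ICML*, 2019.
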